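\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal{M}_f}
\newcommand{\VW}{\mathrm{Var}^{\mathrm{W}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Wasserstein Statistics of Affine Deformations\\ with an Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amari and Matsuda showed that an elliptically symmetric affine deformation model has quadratic Wasserstein scores, so that its Wasserstein estimator is the moment estimator. We remove the symmetry assumption. For every waveform, each score is the orthogonal sum of an explicit quadratic function and a rotational potential, and the Wasserstein estimator still reproduces the sample mean and covariance. We then determine when Wasserstein efficiency is attainable. Under a mild tail condition, the Wasserstein--Cram\'er--Rao bound is attained asymptotically, uniformly on compact sets, if and only if the model is simply connected. In that case, for regular waveforms, a Wasserstein estimator attains it. For a log-concave waveform whose model is not simply connected, the worst-case Wasserstein covariance of every uniformly consistent estimator diverges as the sample grows. We also prove that the Gaussian is the only regular waveform whose Wasserstein estimator is Fisher efficient.
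\end{abstract}

\section{Introduction}

Let $d\ge2$, and let $\mathcal F_S$ be the set of smooth positive densities on $\R^d$ with mean zero and identity covariance. A shape, or waveform, $f\in\mathcal F_S$ generates the affine deformation model $\M$, which consists of the densities
\begin{equation}\label{model}
p(x,\theta)=|\det\Lambda|\,f(\Lambda(x-\mu)),\qquad \mu\in\R^d,\quad \Lambda\in GL(d).
\end{equation}
We study it in the framework of Li and Zhao \cite{LZ}, who introduced Wasserstein ($W$-) counterparts of the score, the maximum likelihood estimator, the covariance and the Cram\'er--Rao inequality.

Amari and Matsuda \cite{AM} treated spherically symmetric $f$. Their main theorem says that the $W$-scores are then quadratic, and hence that the $W$-estimator is the second-order moment estimator. They also interpreted the $W$-covariance as a measure of sensitivity to additive noise. They left two problems open: to find the $W$-score and $W$-estimator for a general waveform, and to decide when the $W$-estimator is $W$-efficient.

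There has been progress on the second problem. Nishimori and Matsuda \cite{NM} proved asymptotic $W$-efficiency in one-dimensional location-scale families, and characterized exact efficiency in one-parameter models. Garc\'ia Trillos, Jaffe and Sen \cite{GJS} characterized exact efficiency through transport families. They also showed, under assumptions that are technical for $d\ge2$, that the Wasserstein projection estimator and its one-step approximations are asymptotically efficient. Their asymptotic notion asks for convergence in probability of the rescaled squared gradient of the estimator, whereas the $W$-covariance is the expectation of the squared gradient. Nagai and Yano \cite{NY} showed that score matching is Fisher efficient exactly when the Fisher scores and the $W$-scores span the same space.

We address both problems. Our results are as follows.
\begin{itemize}
\item The main theorem of \cite{AM} and its corollary extend to every $f\in\mathcal F_S$, with one additional orthogonal term that accounts for rotations (Theorem~\ref{th:score} and Corollary~\ref{cor:moment}).
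\item For regular waveforms, a $W$-estimator exists, is asymptotically normal, and attains the Wasserstein bound in probability. It is Fisher efficient only for the Gaussian waveform (Theorem~\ref{th:normal}). Uniqueness of the Gaussian is asserted in the conclusion of \cite{AM}, where only sufficiency is proved.
\item Whether the $W$-covariance itself can attain the bound depends on the topology of the model. Under a tail condition, this is possible if and only if $\M$ is simply connected (Theorem~\ref{th:eff}). Otherwise even the rate $1/n$ fails (Theorem~\ref{th:lower}). If $f$ has only finitely many symmetries, every rotation equivariant estimator has infinite $W$-covariance (Theorem~\ref{th:equiv}).
\end{itemize}
For example, in the plane efficiency is attainable only for the elliptical models of \cite{AM}. For the skew-normal waveform it is attainable exactly when $d\ge3$.

Several ideas come from earlier work. Quadratic scores reflect the classical fact that positive definite linear maps are optimal transport maps for every source distribution \cite{Brenier}. Our rotational potential is a weighted analogue of Saint-Venant's warping function in the theory of torsion. It is known that topology forces discontinuities in statistical procedures \cite{Ellis} and in rules for choosing an orientation \cite{DLS,XL}. A discontinuous estimator can still have finite $W$-covariance, so we need finer tools from the theory of Sobolev maps into manifolds. These are the lifting theorem of Bethuel and Chiron \cite{BC} and the singular retraction of Hardt and Lin \cite{HL}.

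Section~\ref{s:def} fixes the definitions. Section~\ref{s:score} derives the $W$-scores, and Section~\ref{s:est} studies the $W$-estimator. Section~\ref{s:lower} gives lower bounds for the $W$-covariance, and Section~\ref{s:eff} characterizes $W$-efficiency. Section~\ref{s:conc} concludes. An elliptic estimate is proved in the Appendix.

\section{Score functions and estimators}\label{s:def}

Throughout, $Z\sim f$, $l=\log f$, and $B_R$ is the ball of radius $R$ about the origin. For a vector-valued function, $\nabla$ is the Jacobian matrix. Matrices carry the Frobenius norm. The positive constants $c,C$ may change from line to line.

Let $H=\{U\in O(d):f(Uz)=f(z)\text{ for all }z\}$. Two parameters in \eqref{model} give the same density exactly when $\mu'=\mu$ and $\Lambda'\Lambda^{-1}\in H$. Write $\Lambda^{-1}=\Sigma^{1/2}U$, where $\Sigma=(\Lambda^\top\Lambda)^{-1}$ is the covariance and $U\in O(d)$. An identifiable parameter is then
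\[
\theta=(\mu,\Sigma,\omega)\in\M=\R^d\times\mathrm{Sym}_+(d)\times N,\qquad \omega=UH\in N=O(d)/H.
\]
We call $\omega$ the orientation. We fix any smooth embedding of the compact manifold $N$ in some $\R^k$, $k\ge3$, so that $\M$ is a submanifold of a Euclidean space. The term simply connected includes connected. Thus $\M$ is simply connected if and only if $N$ is.

Let a tangent vector $\xi\in T_\theta\M$ be represented by $(\dot\mu,\dot\Lambda)$. The point $x=\mu+\Lambda^{-1}z$ moves with velocity
\[
v_\xi(x)=\dot\mu-\Lambda^{-1}\dot\Lambda(x-\mu),
\]
so $\partial_\xi p=-\nabla\cdot(pv_\xi)$. The Fisher score is $S^F_\xi=\partial_\xi p/p$. Let $\mathcal G_p$ be the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(p)$. By the Poincar\'e inequality on balls, its elements are gradients of $W^{1,2}_{\rm loc}$ functions. Multiplication by cutoffs shows that it contains the gradient of every quadratic polynomial. The $W$-score is the solution of
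\[
\nabla\cdot(p\nabla S^W_\xi)=-\partial_\xi p,\qquad \nabla S^W_\xi\in\mathcal G_p .
\]
Equivalently, $\nabla S_\xi^W$ is the orthogonal projection of $v_\xi$ onto $\mathcal G_p$. An integrable score is normalized to have mean zero. Otherwise we use only its gradient. The $W$-metric is $g^W(\xi,\xi')=\E_\theta[(\nabla S^W_\xi)^\top\nabla S^W_{\xi'}]$. For independent observations $x_1,\dots,x_n$ and integrable scores, the estimating equation is
\begin{equation}\label{ee}
\sum_{t=1}^nS^W_\xi(x_t,\theta)=0\qquad\text{for all }\xi\in T_\theta\M.
\end{equation}

An estimator is a measurable map $\hat\theta:\R^{nd}\to\M$, defined almost everywhere. In particular, it takes values in the model. Its $W$-covariance is
\[
\VW_\theta[\hat\theta]=\E_\theta\sum_{t=1}^n(\nabla_t\hat\theta)(\nabla_t\hat\theta)^\top,
\]
where $\nabla_t$ is the weak derivative in $x_t$. It is infinite if $\hat\theta\notin W^{1,2}_{\rm loc}$. This convention is necessary, since otherwise rounding would give any estimator zero $W$-covariance.

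We will see that $g^W$ is positive definite. For a $g^W$-orthonormal basis $(\xi_i)$ of $T_\theta\M$, put
\[
G_W^{-1}(\theta)=\sum_i\xi_i\xi_i^\top,\qquad \Phi^W(x,\theta)=\sum_iS^W_{\xi_i}(x,\theta)\,\xi_i .
\]
The first is the inverse $W$-information matrix in the ambient coordinates. The second satisfies
\begin{equation}\label{phi}
\E_\theta[\nabla\Phi^W\,\nabla S^W_\xi]=\xi,\qquad \E_\theta[\nabla\Phi^W(\nabla\Phi^W)^\top]=G_W^{-1}.
\end{equation}

We call a sequence of estimators \emph{uniformly consistent} if it converges to $\theta$ in probability, uniformly on compact subsets of $\M$. It is \emph{$W$-efficient} if in addition
\[
n\VW_\theta[\hat\theta]\to G_W^{-1}(\theta)
\]
uniformly on compact sets. This is the asymptotic form of equality in the Wasserstein--Cram\'er--Rao inequality. We require uniformity because Hodges-type estimators exist in this theory too \cite{GJS}. A sequence is a \emph{$W$-estimator} if it solves \eqref{ee} with probability tending to one, uniformly on compact sets.

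Some results use one of the following conditions, in which limits are taken as $\|z\|\to\infty$.
\begin{itemize}
\item[(T)] $\limsup z^\top\nabla l(z)<-d$.
\item[(E)] $\limsup z^\top\nabla l(z)/\|z\|<0$.
\item[(R)] $z^\top\nabla l(z)\to-\infty$, and every derivative of $l$ grows at most polynomially.
\end{itemize}
We call $f$ regular if (R) holds. Each of (E) and (R) implies (T), which also allows heavy tails such as those of the multivariate $t$ distribution. Finite Gaussian mixtures satisfy all three conditions. Every log-concave waveform satisfies (E), because $z^\top\nabla l(z)\le l(z)-l(0)\le C-c\|z\|$.

\section{Affine deformation model with a general shape}\label{s:score}

We first introduce the rotational potentials.

\begin{lemma}\label{lem:u}
Let $f\in\mathcal F_S$, let $\Gamma$ be positive definite, and let $K$ be antisymmetric.
\begin{enumerate}
\item[(i)] Up to an additive constant, there is a unique $u_K=u_K(\cdot\,;\Gamma)$ with $\nabla u_K\in\mathcal G_f$ and
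\begin{equation}\label{weak}
\E[\nabla\phi(Z)^\top\Gamma\nabla u_K(Z)]=\E[\nabla\phi(Z)^\top KZ]\qquad\text{for all }\nabla\phi\in\mathcal G_f.
\end{equation}
It is smooth and solves $\nabla\cdot(f\Gamma\nabla u_K)=(Kz)^\top\nabla f$. As an element of $L^2(f)$, its gradient is linear in $K$ and continuous in $\Gamma$.
\item[(ii)] Under (R), $u_K$ is integrable. Its mean-zero version is smooth in $(z,\Gamma)$. This version and each of its derivatives is bounded by a polynomial in $z$, locally uniformly in $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\mathcal G_f$. The operator $\Pi\Gamma$ on $\mathcal G_f$ is bounded, coercive and norm-continuous in $\Gamma$. Equation \eqref{weak} says that $\nabla u_K=(\Pi\Gamma)^{-1}\Pi(Kz)$. The differential equation follows from $\tr K=0$, and smoothness follows from elliptic regularity. Part (ii) is proved in the Appendix.
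\end{proof}

\begin{theorem}\label{th:score}
Let $f\in\mathcal F_S$ be arbitrary, and let $\xi$ be represented by $(\dot\mu,\dot\Lambda)$. Let $A$ be the unique solution of the Sylvester equation
\begin{equation}\label{syl}
\Lambda^\top\Lambda A+A\Lambda^\top\Lambda=-\Lambda^\top\dot\Lambda-\dot\Lambda^\top\Lambda,
\end{equation}
and put $K=-(\dot\Lambda+\Lambda A)\Lambda^{-1}$ and $\Gamma=\Lambda\Lambda^\top$. Then $A$ is symmetric, $K$ is antisymmetric, and
\begin{equation}\label{score}
S^W_\xi(x,\theta)=\dot\mu^\top(x-\mu)+\tfrac12(x-\mu)^\top A(x-\mu)-\tfrac12\tr(A\Sigma)+u_K(\Lambda(x-\mu);\Gamma).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(i)] Every mean-zero polynomial of degree at most two is a $W$-score.
\item[(ii)] The gradient of the last term of \eqref{score} is orthogonal in $L^2(p)$ to the gradients of all these polynomials. Hence
\[
g^W(\xi,\xi)=\|\dot\mu\|^2+\tr(A\Sigma A)+\E[\nabla u_K^\top\Gamma\nabla u_K].
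\]
This form is positive definite on $T_\theta\M$.
\item[(iii)] $S^W_\xi$ has degree at most two if and only if $e^{sK}\in H$ for all $s\in\R$. This holds for all $\xi$ at some $\theta$ if and only if $f$ is spherically symmetric.
\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{syl} has a unique solution because $\Lambda^\top\Lambda$ is positive definite. Transposing the equation shows that the solution is symmetric. Put $M=-\Lambda^{-1}\dot\Lambda$. Multiplying \eqref{syl} by $\Sigma$ on both sides gives $A\Sigma+\Sigma A=M\Sigma+\Sigma M^\top$. So $(M-A)\Sigma$ is antisymmetric, and so is $K=\Lambda(M-A)\Sigma\Lambda^\top$. With $z=\Lambda(x-\mu)$, we have
\[
v_\xi=\dot\mu+A(x-\mu)+\Lambda^{-1}Kz.
\]
The first two terms form the gradient of the quadratic part of \eqref{score}, so they lie in $\mathcal G_p$. Since $\nabla_x=\Lambda^\top\nabla_z$, equation \eqref{weak} says that the projection of the third term is $\nabla_xu_K$. This proves \eqref{score}.

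For any symmetric $A$, the choice $\dot\Lambda=-\Lambda A$ satisfies \eqref{syl} and gives $K=0$. This proves (i).

Take $\nabla\phi=b+Bz$ in \eqref{weak}, with $B$ symmetric. The right side equals $\tr(BK)=0$, which gives the orthogonality and the formula in (ii). In particular, $u_K$ has degree at most two only if it is constant. By Lemma~\ref{lem:u}, it is constant exactly when $(Kz)^\top\nabla f\equiv0$, that is, when $e^{sK}\in H$ for all $s$. Every antisymmetric $K$ occurs, as we see by taking $\dot\Lambda=-K\Lambda$. Since $SO(d)$ acts transitively on spheres, (iii) follows.

Finally, $g^W(\xi,\xi)=0$ forces $\dot\mu=0$, $A=0$ and $\dot\Lambda=-K\Lambda$ with $e^{sK}\in H$. This direction is tangent to $H\Lambda$, so $\xi=0$.
\end{proof}

For spherically symmetric $f$ the last term of \eqref{score} vanishes, and we recover Theorem~1 of \cite{AM}. Let $\bar x$ be the sample mean and $\hat\Sigma=n^{-1}\sum_t(x_t-\bar x)(x_t-\bar x)^\top$.

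\begin{corollary}\label{cor:moment}
Let $f\in\mathcal F_S$.
\begin{enumerate}
\item[(i)] The $\mu$- and $\Sigma$-components of $\Phi^W$ are $x-\mu$ and $(x-\mu)(x-\mu)^\top-\Sigma$.
\item[(ii)] Suppose that the scores are integrable. Then $\theta=(\mu,\Sigma,UH)$ solves \eqref{ee} if and only if $\mu=\bar x$, $\Sigma=\hat\Sigma$, and
\[
\sum_{t=1}^nu_K\big(U^\top\hat\Sigma^{-1/2}(x_t-\bar x);\,U^\top\hat\Sigma^{-1}U\big)=0\qquad\text{for all antisymmetric }K.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Each entry $q$ of the functions in (i) is a $W$-score. The number $\E_\theta[\nabla q^\top\nabla S^W_\xi]=\E_\theta[\nabla q^\top v_\xi]$ is the corresponding entry of $\dot\mu$ or of $\dot\Sigma=M\Sigma+\Sigma M^\top$. By \eqref{phi}, this property characterizes the corresponding component of $\Phi^W$ among the scores. Part (ii) holds because these functions and the potentials $u_K$ span the space of scores.
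\end{proof}

Thus the waveform enters the $W$-estimator only through the orientation.

The potential $u_K$ is not elementary in general, but variables can sometimes be separated. Let $f(z)=\prod_if_i(z_i)$ and $\Gamma=\mathrm{diag}(\gamma_i)$. Let $\mathcal A_i$ be the commuting nonnegative self-adjoint operators associated with the forms $\E[(\partial_i\phi)^2]$. For $K=e_ie_j^\top-e_je_i^\top$, the right side of \eqref{weak} is $\E[\partial_i\phi\,\partial_i(z_iz_j)-\partial_j\phi\,\partial_j(z_iz_j)]$. The spectral theorem gives
\[
u_K=\frac{\mathcal A_i-\mathcal A_j}{\gamma_i\mathcal A_i+\gamma_j\mathcal A_j}\,(z_iz_j),
\]
where $0/0=0$. The multiplier is bounded, so these scores are square integrable without any further tail condition.

\section{Wasserstein estimator and Fisher efficiency}\label{s:est}

We solve estimating equations in a form that will be used again in Section~\ref{s:eff}. Let $\mathcal C\subset\M$ be compact, and let $\mathcal O$ be a relatively compact open neighborhood of $\mathcal C$. Let $\Phi(x,\theta)\in T_\theta\M$ be smooth for $x\in\R^d$ and $\theta$ in a neighborhood of $\overline{\mathcal O}$. We call $\Phi$ \emph{admissible} if it has the following two properties.
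\begin{itemize}
\item $\Phi$ and its derivatives in $(x,\theta)$ up to order two are bounded by a function $w(x)\ge1$ with $\sup_{\theta\in\mathcal C}\E_\theta w^m<\infty$ for every $m$.
\item For $\theta\in\mathcal C$ and $\xi\in T_\theta\M$, we have $\E_\theta\Phi(X,\theta)=0$ and $\E_\theta[D_\theta\Phi(X,\theta)\xi]=-\xi$.
\end{itemize}
Let $\mathbb B$ be the Banach space of pairs consisting of a $C^1$ tangent field on $\mathcal O$, bounded together with its derivative, and a continuous function on $\overline{B_1}$. We use supremum norms. Define
\[
\tau(x)=\big(\Phi(x,\cdot),\,e^{-\|x-\cdot\|^2}\big)\in\mathbb B,\qquad T_n=\frac1n\sum_t\tau(x_t),\qquad \bar\tau(\theta)=\E_\theta\tau(X).
\]
The second component of $\tau$ serves only to select the correct root. Put $D_n=\|T_n-\bar\tau(\theta)\|$ and $\Delta(T)=\dist(T,\bar\tau(\mathcal C))$.

\begin{lemma}\label{lem:root}
Let $\Phi$ be admissible.
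\begin{enumerate}
\item[(i)] For all $\epsilon>0$ and $m$, $\sup_{\theta\in\mathcal C}\Pr_\theta(D_n>\epsilon)=O(n^{-m})$.
\item[(ii)] There are $\eta>0$ and a $C^1$ map $\rho:\{\Delta<4\eta\}\to\mathcal O$ with bounded derivative such that $\rho(T)$ is a zero of the field in $T$, and $\rho(\bar\tau(\theta))=\theta$ on $\mathcal C$.
\item[(iii)] If $\theta\in\mathcal C$ and $D_n<\eta$, then $\theta^*=\rho(T_n)$ satisfies
\[
\|\theta^*-\theta\|\le CD_n,\qquad \|n\nabla_t\theta^*-\nabla\Phi(x_t,\theta)\|\le Cw(x_t)D_n .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Replacing the suprema in $D_n$ by maxima over finite $\delta$-nets changes $D_n$ by at most $C\delta(1+n^{-1}\sum_tw(x_t))$. For small fixed $\delta$, only finitely many scalar averages remain, including that of $w$. Their summands have bounded moments of all orders. The $2m$-th central moment of each average is therefore $O(n^{-m})$, and Markov's inequality applies.

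(ii) The map $\bar\tau$ is continuous on $\mathcal C$, since $p(\cdot,\theta)$ is continuous in $L^1$ and $\E_\theta w^2$ is bounded. It is also injective. Indeed, a Gaussian convolution is analytic, so its values on a ball determine the distribution.

Evaluation of a field at a point is a $C^1$ map on $\mathbb B\times\mathcal O$. The field in $\bar\tau(\theta)$ vanishes at $\theta$ with derivative $-I$. The implicit function theorem and compactness give $\eta_0,r_0,C$ with the following property. If $\theta\in\mathcal C$ and $\|T-\bar\tau(\theta)\|<\eta_0$, then the field in $T$ has exactly one zero within $r_0$ of $\theta$. This zero lies within $C\|T-\bar\tau(\theta)\|$ of $\theta$, and it is a $C^1$ function of $T$ with derivative bounded by $C$. Since $\bar\tau^{-1}$ is uniformly continuous, for small $\eta$ all $\theta$ with $\|T-\bar\tau(\theta)\|<4\eta$ give the same zero. We call it $\rho(T)$.

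(iii) Part (ii) gives the first bound, and also $\|n\nabla_t\theta^*\|\le Cw(x_t)$. Let $b_n$ be the field in $T_n$. Differentiating $b_n(\theta^*)=0$ gives
\[
\nabla\Phi(x_t,\theta^*)+Db_n(\theta^*)\,n\nabla_t\theta^*=0.
\]
The map $Db_n(\theta^*)$ is within $CD_n$ of $\E_\theta D_\theta\Phi(X,\theta^*)$, which is within $C\|\theta^*-\theta\|$ of $-I$ on $T_{\theta^*}\M$. Also, $\nabla\Phi(x_t,\theta^*)$ is within $Cw(x_t)D_n$ of $\nabla\Phi(x_t,\theta)$. The second bound follows.
\end{proof}

To check admissibility, we differentiate $\E\,\Phi(\mu+\Lambda^{-1}Z,\theta)=0$ along $\xi$. This gives
\begin{equation}\label{jac}
-\E_\theta[D_\theta\Phi\,\xi]=\E_\theta[\nabla\Phi\,v_\xi]=\E_\theta[\nabla\Phi\,\nabla S^W_\xi],
\end{equation}
provided that the rows of $\nabla\Phi$ lie in $\mathcal G_p$ and the differentiation is dominated. Suppose that (R) holds. We may choose $\Lambda$ locally as a smooth function of $\theta$. By \eqref{score} and Lemma~\ref{lem:u}(ii), $\Phi^W$ is smooth with polynomially bounded derivatives. Integrating $\nabla l$ along rays shows that $f$ decays faster than every power. By \eqref{phi} and \eqref{jac}, $\Phi^W$ is therefore admissible for every $\mathcal C$.

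\begin{theorem}\label{th:normal}
Under (R), there is a uniformly consistent $W$-estimator $\hat\theta_W$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\theta$, $\sqrt n(\hat\theta_W-\theta)$ converges in law to the centered normal distribution with covariance $\E_\theta[\Phi^W(\Phi^W)^\top]$.
\item[(ii)] It is $C^1$ on open sets of probability tending to one, and $n\sum_t(\nabla_t\hat\theta_W)(\nabla_t\hat\theta_W)^\top\to G_W^{-1}$ in probability.
\item[(iii)] It is asymptotically Fisher efficient at some $\theta$ if and only if $f$ is Gaussian.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:root} to $\Phi^W$. Put $\hat\theta_W=\rho(T_n)$ where this is defined, and give it a fixed value elsewhere. On $\mathcal C$ this is a uniformly consistent $W$-estimator. Taylor expansion gives
\[
0=b_n(\hat\theta_W)=b_n(\theta)-(\hat\theta_W-\theta)+o_p(\|\hat\theta_W-\theta\|),
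\]
so (i) follows from the central limit theorem. Part (ii) follows from Lemma~\ref{lem:root}(iii), the law of large numbers and \eqref{phi}. To cover all of $\M$, take a compact exhaustion $(\mathcal C_j)$ and let $j$ increase sufficiently slowly with $n$.

If $f$ is Gaussian, then $N$ is a point, and $(\bar x,\hat\Sigma)$ is the maximum likelihood estimator. Conversely, integration by parts gives $\E_\theta[\Phi^WS^F_\xi]=\xi$. By the equality case of the Cram\'er--Rao inequality, Fisher efficiency at $\theta$ implies that each component of $\Phi^W$ is a Fisher score. Hence every $W$-score is a Fisher score.

Translate the coordinates so that $p=p(\cdot,\theta)$ attains its maximum at $0$. By Theorem~\ref{th:score}(i), $\|x\|^2-\E_\theta\|X\|^2=-\nabla\cdot(pv)/p$ for some affine field $v(x)=b+Mx$. Evaluating at $0$, where $\nabla p=0$, identifies the constants. We obtain
\[
(b+Mx)^\top\nabla\log p(x)=-\|x\|^2.
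\]
Thus $\log p$ increases at rate $\|x\|^2$ along the solutions of $\dot x=-(b+Mx)$. The solution starting at the maximum cannot move, so $b=0$. Since $\log p$ is bounded above, $\int_0^\infty\|e^{-sM}x\|^2ds$ is finite for every $x$. It follows that $e^{-sM}\to0$, and
\[
\log p(x)=\log p(0)-\int_0^\infty\|e^{-sM}x\|^2\,ds.
\]
The integral is a quadratic form in $x$, so $p$ is Gaussian.
\end{proof}

\section{Wasserstein covariance and topology}\label{s:lower}

Theorem~\ref{th:normal}(ii) does not control the $W$-covariance, because rare samples can dominate an expectation. We now show that they must do so when $N$ is not simply connected. We give $N$ its induced Riemannian metric and geodesic distance, with infinite distance between different components. We use two known results.

\medskip
\noindent\emph{Lifting} (Bethuel and Chiron \cite{BC}; see also \cite{MVS}). Let $N$ be a compact connected Riemannian manifold with universal cover $\widetilde N$. Every $W^{1,2}$ map from a Euclidean ball to $N$ has a $W^{1,2}$ lift to $\widetilde N$, unique up to a deck transformation.

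\medskip
\noindent\emph{Tensorization} (Bobkov and Houdr\'e \cite{BH}). Let $\nu$ be an absolutely continuous probability measure on $\R^d$ such that $\inf_c\int|u-c|\,d\nu\le\kappa\int\|\nabla u\|\,d\nu$ for all Lipschitz $u$. Then $\nu^{\otimes n}$ satisfies the same inequality with constant $2\sqrt6\,\kappa$, for every $n$.

\medskip
By uniqueness and the monodromy argument, local lifts patch together over any simply connected open set. The lift has the same gradient norm as the original map. Note also that a $W^{1,2}_{\rm loc}$ map on a connected open set takes values in a single component of $N$, because a Sobolev function with values in $\{0,1\}$ is constant.

The next lemma uses the Lyapunov function method, as in \cite{BBCG}.

\begin{lemma}\label{lem:cheeger}
Assume (T), and let $\nu_R$ be the law of $Z$ conditioned on $B_R$. There are $R_0$ and $C$ such that, under $\nu_R^{\otimes n}$,
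\[
\E|F-\E F|\le CR\;\E\|\nabla F\|
\]
for all $R\ge R_0$, all $n$, and all bounded $F\in W^{1,1}_{\rm loc}(\R^{nd})$. Under (E), the factor $R$ can be omitted.
\end{lemma}

\begin{proof}
Put $h(z)=z$ under (T), and $h(z)=z/\sqrt{1+\|z\|^2}$ under (E). In each case, $-\nabla\cdot(fh)/f\ge c-C1_{B_{R_0}}$ for some $R_0\ge1$. Let $u$ be Lipschitz with $\int_{B_{R_0}}u\,dz=0$. Since $h$ points outward, $\int_{B_R}\nabla\cdot(|u|fh)\ge0$. Therefore
\[
c\int_{B_R}|u|f\le C\int_{B_{R_0}}|u|f+\int_{B_R}\|h\|\|\nabla u\|f\le C\Big(1+\sup_{B_R}\|h\|\Big)\int_{B_R}\|\nabla u\|f,
\]
by the $L^1$ Poincar\'e inequality on $B_{R_0}$. Now tensorize and use $\E|F-\E F|\le2\inf_c\E|F-c|$. Mollification extends the result from Lipschitz to Sobolev functions.
\end{proof}

\begin{theorem}\label{th:lower}
Assume (T), and suppose that $N$ is not simply connected. There are $\delta,c>0$, depending only on $f$ and the embedding, with the following property. For any $n$ and any estimator $\hat\omega:\R^{nd}\to N$, put
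\[
\varepsilon=\sup_{\omega\in N}\Pr\nolimits_{(0,I,\omega)}\big(\dist(\hat\omega,\omega)>\delta\big),\qquad
\mathcal E=\sup_{\omega\in N}\tr\VW_{(0,I,\omega)}[\hat\omega].
\]
If $\varepsilon\le1/8$ and $\mathcal E<\infty$, then $\varepsilon\mathcal E\ge c/n$. Under (E), the bound improves to $\varepsilon\mathcal E\ge c$.

In particular, every uniformly consistent sequence has $n\mathcal E\to\infty$, and under (E) it has $\mathcal E\to\infty$.
\end{theorem}

\begin{proof}
Since $\mathcal E<\infty$, the map $\hat\omega$ is in $W^{1,2}_{\rm loc}$ and takes values in one component of $N$. Since $\varepsilon<1$, the manifold $N$ must be connected. Let $\tilde\omega$ be a lift of $\hat\omega$ to $\widetilde N$, and let $\delta$ be one third of the injectivity radius of $N$. Choose a noncontractible loop $\gamma:[0,1]\to N$ and a lift $\tilde\gamma$. Then $\tilde\gamma(1)=\sigma_0\tilde\gamma(0)$ for a deck transformation $\sigma_0\ne\mathrm{id}$.

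Let $R=\max(R_0,\sqrt{2nd})$. Write $\E_s$ for expectation under $(0,I,\gamma(s))$, conditioned on all observations lying in $B_R$. The conditioning event has probability at least $1-nd/R^2\ge1/2$. The conditional law is a rotated copy of $\nu_R^{\otimes n}$, so Lemma~\ref{lem:cheeger} applies to it.

Let $\psi$ equal one on $[0,\delta]$, vanish on $[2\delta,\infty)$, and be linear in between. For each deck transformation $\sigma$, put
\[
F_{\sigma,s}=\psi\big(\dist(\tilde\omega,\sigma\tilde\gamma(s))\big),\qquad a_\sigma(s)=\E_sF_{\sigma,s}.
\]
The balls of radius $2\delta$ about the points $\sigma\tilde\gamma(s)$ are disjoint. With $\mathcal B_s=\{\dist(\hat\omega,\gamma(s))>\delta\}$, we thus have, almost everywhere,
\[
\sum_\sigma F_{\sigma,s}\le1,\qquad \sum_\sigma F_{\sigma,s}^2\ge1-1_{\mathcal B_s},\qquad \sum_\sigma\|\nabla F_{\sigma,s}\|\le\delta^{-1}\|\nabla\hat\omega\|1_{\mathcal B_s}.
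\]
The last inequality uses the fact that the gradient of a Sobolev function vanishes almost everywhere on each level set.

We claim that $\sup_\sigma a_\sigma(s)\le1/2$ for some $s$. Each $a_\sigma$ is continuous, because the conditional law is continuous in total variation and $F_{\sigma,s}$ is continuous in the supremum norm. The sets $\{s:a_\sigma(s)>1/2\}$ are therefore open, and they are disjoint. If they covered $[0,1]$, one of them would be the whole interval. For this $\sigma$, both $a_\sigma(0)$ and $a_{\sigma\sigma_0}(0)=a_\sigma(1)$ would exceed $1/2$, which is impossible.

Fix such an $s$. Lemma~\ref{lem:cheeger} and the Cauchy--Schwarz inequality give
\begin{align*}
\frac14\le1-2\varepsilon-\sum_\sigma a_\sigma(s)^2
&\le\sum_\sigma\E_s(F_{\sigma,s}-a_\sigma(s))^2
\le\sum_\sigma\E_s|F_{\sigma,s}-a_\sigma(s)|\\
&\le\frac{CR}{\delta}\,\E_s\big[\|\nabla\hat\omega\|1_{\mathcal B_s}\big]
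\le\frac{2CR}{\delta}\sqrt{\varepsilon\mathcal E}.
\end{align*}
Since $R^2\le Cn$, the first bound follows. Under (E), the factor $R$ is absent.
\end{proof}

An estimator is rotation equivariant if $\hat\omega(Qx_1,\dots,Qx_n)=Q\hat\omega(x_1,\dots,x_n)$ almost everywhere, for each $Q\in SO(d)$. The solutions of \eqref{ee} rotate with the data. For a choice among these solutions, equivariance means only that the choice does not depend on the coordinate axes. Let $\Omega_n\subset\R^{nd}$ be the set of samples with nonsingular $\hat\Sigma$.

\begin{theorem}\label{th:equiv}
Let $f\in\mathcal F_S$ have a finite symmetry group $H$, and let $n\ge d+3$. No rotation equivariant $\hat\omega$ belongs to $W^{1,2}_{\rm loc}(\Omega_n)$. In particular, its $W$-covariance is infinite at every $\theta$.
\end{theorem}

\begin{proof}
The complement of $\Omega_n$ is a finite union of submanifolds of codimension at least $n-d\ge3$. So $\Omega_n$ is simply connected. Suppose that $\hat\omega\in W^{1,2}_{\rm loc}(\Omega_n)$. It takes values in one component of $N$, and has a lift $\tilde\omega$ to the universal cover of that component.

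Let $Q_s$ be rotation by the angle $s$ in the first two coordinates. Its action on $N$ lifts to a smooth flow $\widetilde Q_s$, and each $\widetilde Q_s$ has bounded derivative. By equivariance, $x\mapsto\widetilde Q_{-s}\tilde\omega(Q_sx)$ is another $W^{1,2}_{\rm loc}$ lift of $\hat\omega$. It therefore equals $\sigma_s\tilde\omega$ for a deck transformation $\sigma_s$. This map depends continuously on $s$ for local convergence in measure, and distinct points of a fiber are uniformly separated. Hence $\sigma_s=\sigma_0=\mathrm{id}$ for all $s$.

Taking $s=2\pi$ shows that $\widetilde Q_{2\pi}$ has a fixed point. So some loop $s\mapsto Q_sUH$, $0\le s\le2\pi$, is contractible in $N$. Since $H$ is finite, $O(d)\to N$ is a covering, and $s\mapsto Q_sU$ is contractible in $O(d)$. But a full turn generates the nontrivial group $\pi_1(SO(d))$, a contradiction.
\end{proof}

By the Darmois--Skitovich theorem, $H$ is finite whenever $Z$ has independent non-Gaussian components.

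For estimators of the form $(\bar x,\hat\Sigma,\hat\omega)$, the conclusion does not depend on our coordinates. Such an estimator maps compact subsets of $\Omega_n$ into compact subsets of $\M$, so its local Sobolev regularity is the same in every smooth embedding of $\M$. For instance, the conclusion holds for the entries of $\hat\Lambda$ when $H$ is trivial.

\section{Wasserstein efficiency}\label{s:eff}

We now show that there is no other obstruction. We use the following result of Hardt and Lin \cite[Lemma 6.1]{HL}, in the form stated in \cite[Lemma 4]{DF}.

\medskip
\noindent\emph{Retraction.} Let $N$ be a compact simply connected smooth submanifold in the interior of a cube $\mathcal Q\subset\R^k$, $k\ge3$. There are a closed $(k-3)$-dimensional Lipschitz polyhedron $\mathcal X\subset\mathcal Q\setminus N$ and a locally Lipschitz retraction $P:\mathcal Q\setminus\mathcal X\to N$ with $\|DP\|\le C/\dist(\cdot,\mathcal X)$. In particular, $DP\in L^{5/2}(\mathcal Q)$.

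\medskip
The usual way to use $P$ is to average over its translates and then select a good one. Here one choice must work for all $\theta$. We therefore generate the translation from the first $k$ observations.

\begin{theorem}\label{th:eff}
Let $f\in\mathcal F_S$ satisfy (T). The following are equivalent.
\begin{enumerate}
\item[(a)] $\M$, or equivalently $O(d)/H$, is simply connected.
\item[(b)] A $W$-efficient estimator exists.
\item[(c)] A uniformly consistent estimator exists with $\VW_\theta[\hat\theta]=O(1/n)$ uniformly on compact sets.
\end{enumerate}
When these hold, the estimator in (b) can be taken of the form $(\bar x,\hat\Sigma,\hat\omega)$. Under (R), it can moreover be taken to be a $W$-estimator.
\end{theorem}

\begin{proof}
The matrix $G_W^{-1}$ is continuous by Lemma~\ref{lem:u}(i), so (b) implies (c). Theorem~\ref{th:lower} shows that (c) implies (a). Assume (a), and fix a compact set $\mathcal C$ and $\epsilon>0$. All bounds below are uniform for $\theta\in\mathcal C$ and large $n$.

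\smallskip
\emph{Step 1: an estimating function.} We find an admissible $\Phi$ with
\begin{equation}\label{approx}
\E_\theta\|\nabla\Phi-\nabla\Phi^W\|^2\le\epsilon\qquad\text{on }\mathcal C.
\end{equation}
Under (R), take $\Phi=\Phi^W$. In general, at each $\theta_0$ we can approximate $\nabla\Phi^W(\cdot,\theta_0)$ in $L^2$ by the Jacobian of a smooth compactly supported function. The same function works for nearby $\theta$. Indeed, after the substitution $x=\mu+\Lambda^{-1}z$, both Jacobians depend continuously on $\theta$ in $L^2(f)$, by \eqref{score} and Lemma~\ref{lem:u}(i).

Combine finitely many such functions by a partition of unity in $\theta$ near $\overline{\mathcal O}$. Project the values orthogonally onto $T_\theta\M$, which does not increase the error, and subtract the mean. The result $\phi(x,\theta)$ is smooth with bounded derivatives, and $\E_\theta\|\nabla\phi-\nabla\Phi^W\|^2$ is uniformly as small as we wish. By \eqref{jac} and \eqref{phi}, the smooth endomorphism $J(\theta)=-\E_\theta D_\theta\phi$ of $T_\theta\M$ is uniformly close to the identity. So $\Phi=J^{-1}\phi$ satisfies \eqref{approx}, and it is admissible with constant $w$.

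\smallskip
\emph{Step 2: the estimator.} Apply Lemma~\ref{lem:root} to $\Phi$, and write $\rho_\omega$ for the $N$-component of $\rho$. Let $\chi$ be a Lipschitz cutoff with values in $[0,1]$, equal to one on $[0,2\eta]$ and to zero on $[3\eta,\infty)$. Define
\[
Y(T)=\chi(\Delta(T))\,\rho_\omega(T)\in\R^k,
\]
extended by zero. This map is bounded and Lipschitz on $\mathbb B$, and $Y(T)\in N$ when $\Delta(T)\le2\eta$. Let $T'$ be the average of $\tau(x_{k+1}),\dots,\tau(x_n)$, and put
\[
T''=T'+\chi\big(2\|T_n-T'\|+2\Delta(T')\big)\,(T_n-T').
\]
This is a Lipschitz function of $(T_n,T')$. If $T''\ne T'$, then $\Delta(T'')\le3\eta/2$, and so $Y(T'')\in N$.

Take a retraction $P$ on a cube whose interior contains the closed unit neighborhood of the convex hull of $N\cup\{0\}$. Choose $r\in(0,1/3)$ such that $P$ is Lipschitz on the $3r$-neighborhood of $N$. With $x_{t1}$ denoting the first coordinate of $x_t$, put
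\[
a=\frac r{\sqrt k}\big(\dist(x_{t1},\mathbb Z)\big)_{t=1}^k,\qquad \lambda(y)=\min\{1,\dist(y,N)/r\}.
\]
The estimator is
\[
\hat\omega=P(V),\qquad V=Y(T'')+\lambda(Y(T''))\,a.
\]
If $\dist(Y(T''),N)\ge r$, then $\lambda=1$ and $T''=T'$. Consequently, for every sample,
\begin{equation}\label{alt}
\dist(V,N)<2r\qquad\text{or}\qquad V=Y(T')+a.
\end{equation}

\smallskip
\emph{Step 3: rare samples.} Integrating (T) along rays gives $f(z)\le C(1+\|z\|)^{-d-c}$. Hence $\sum_{j\in\mathbb Z^d}p(x+j,\theta)\le C$, and $a$ has a bounded density. It is also independent of $T'$. Conditioning on $T'$ shows that
\[
\mathcal L=1+\|DP(Y(T')+a)\|\qquad\text{satisfies}\qquad\E_\theta\mathcal L^{5/2}\le C.
\]
The map $V$ is locally Lipschitz, with $\|\nabla_tV\|\le Cw(x_t)/n+C1_{\{t\le k\}}$. Put $\bar w=n^{-1}\sum_tw(x_t)^2\ge1$. By \eqref{alt} and the chain rule, $\sum_t\|\nabla_t\hat\omega\|^2\le C\mathcal L^2\bar w$ almost everywhere. Here $P$ is almost surely differentiable at $Y(T')+a$, because that variable has a density. H\"older's inequality with exponents $5/4$, $10$ and $10$ gives, for every event $\mathcal B$,
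\begin{equation}\label{bad}
\E_\theta\Big[1_{\mathcal B}\sum_t\|\nabla_t\hat\omega\|^2\Big]\le C\Pr\nolimits_\theta(\mathcal B)^{1/10}.
\end{equation}

These pointwise derivatives are weak derivatives. To see this, note that $\hat\omega$ is bounded, and locally Lipschitz outside the closed set $\{V\in\mathcal X\}$. By \eqref{alt}, that set lies in $\{a\in\mathcal X-Y(T')\}$. The map $a$ is piecewise an invertible affine function of $k$ coordinates, and $Y(T')$ is a locally Lipschitz function of other coordinates. So the set has Hausdorff dimension at most $nd-3$, and almost every line parallel to a coordinate axis misses it. Thus $\hat\omega$ is locally absolutely continuous on almost all such lines. By \eqref{bad} and the positivity of $p$, it belongs to $W^{1,2}_{\rm loc}$.

\smallskip
\emph{Step 4: typical samples.} Let $\mathcal A$ be the open event on which both $T_n$ and $T'$ are at distance less than $\eta/3$ from $\bar\tau(\theta)$. By Lemma~\ref{lem:root}(i), $\Pr_\theta(\mathcal A^c)=O(n^{-m})$ for every $m$. On $\mathcal A$ we have $T''=T_n$ and $\hat\omega=\rho_\omega(T_n)$. Hence $\hat\theta=(\bar x,\hat\Sigma,\hat\omega)$ is consistent uniformly on $\mathcal C$. Using Lemma~\ref{lem:root}(iii) on $\mathcal A$ and \eqref{bad} on its complement, we obtain
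\[
\E_\theta\frac1n\sum_t\|n\nabla_t\hat\omega-\nabla\Phi_\omega(x_t,\theta)\|^2
\le C\,\E_\theta[\bar wD_n^21_{\mathcal A}]+Cn\Pr\nolimits_\theta(\mathcal A^c)^{1/10}\to0,
\]
where $\Phi_\omega$ is the orientation component of $\Phi$. By Corollary~\ref{cor:moment}(i), $n\nabla_t(\bar x,\hat\Sigma)$ differs from the corresponding rows of $\nabla\Phi^W(x_t,\theta)$ by at most $C\|\bar x-\mu\|$. Together with \eqref{approx}, this gives
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal C}\ \E_\theta\frac1n\sum_t\|n\nabla_t\hat\theta-\nabla\Phi^W(x_t,\theta)\|^2\le\epsilon.
\]

Apply the construction to a compact exhaustion $(\mathcal C_j)$ with $\epsilon=1/j$, and let $j$ increase sufficiently slowly with $n$. The resulting sequence is uniformly consistent, and the last expectation tends to zero uniformly on compact sets. By \eqref{phi} and the Cauchy--Schwarz inequality, $n\VW_\theta[\hat\theta]\to G_W^{-1}$ uniformly on compact sets. This proves (b).

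Under (R), the point $\rho(T_n)$ solves \eqref{ee}. Its first two components are $\bar x$ and $\hat\Sigma$ by Corollary~\ref{cor:moment}(ii). So $\hat\theta=\rho(T_n)$ on $\mathcal A$, and $\hat\theta$ is a $W$-estimator.
\end{proof}

\begin{corollary}
Assume (T).
\begin{enumerate}
\item[(i)] For $d=2$, a $W$-efficient estimator exists if and only if $f$ is spherically symmetric.
\item[(ii)] Suppose that $Z$ has independent components, that $\E Z_1^3\neq0$, and that $Z_2,\dots,Z_d$ are Gaussian. Then a $W$-efficient estimator exists if and only if $d\ge3$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $N$ is a point if $f$ is spherically symmetric. Otherwise $H$ is finite, and $N$ consists of one or two circles. In (ii), $H$ fixes the nonzero vector $\E[\|Z\|^2Z]=(\E Z_1^3)e_1$. It also contains every orthogonal map fixing $e_1$. So $N=O(d)/O(d-1)=S^{d-1}$.
\end{proof}

The standardized skew-normal waveform with nonzero skewness has the form in (ii), and it satisfies (R) and (E). For $d\ge3$, it has a $W$-estimator whose $W$-covariance is asymptotic to $G_W^{-1}/n$. For $d=2$, the worst-case $W$-covariance of every uniformly consistent estimator tends to infinity.

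\section{Conclusion}\label{s:conc}

The moment-matching property of the $W$-estimator does not depend on elliptical symmetry. It holds because every affine deformation model has all centered quadratic polynomials among its $W$-scores. A general waveform adds an orientation parameter, whose scores are orthogonal to these polynomials. Under (T), the topology of the space of orientations decides whether the Wasserstein--Cram\'er--Rao bound can be attained. For regular waveforms the bound is always attained in probability, so that notion of efficiency is strictly weaker than efficiency of the $W$-covariance.

Our lower bounds concern estimators with values in the model, and they use the positivity of the density. We have not determined what happens when (T) fails, or when the waveform has bounded support. It also remains to find the best constant in the tradeoff of Theorem~\ref{th:lower}, and to treat an unknown waveform.

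\appendix
\section{Proof of Lemma~\ref{lem:u}(ii)}

Results of this kind for Poisson equations with a parameter go back to Pardoux and Veretennikov \cite{PV}. We give a direct proof under (R).

Call a family of smooth functions \emph{tempered} if, for each order including zero, its derivatives of that order are bounded by a common polynomial. For symmetric $\Gamma$, put $L_\Gamma u=f^{-1}\nabla\cdot(f\Gamma\nabla u)$. Since $f$ decays faster than every power, a tempered $u$ satisfies
\[
\nabla u\in\mathcal G_f,\qquad \E L_\Gamma u=0,\qquad \E[uL_\Gamma u]=-\E[\nabla u^\top\Gamma\nabla u].
\]

Let $g$ range over a tempered family with mean zero, and let $\Gamma$ range over a compact set of positive definite matrices. We claim that $L_\Gamma u=g$ has a unique tempered solution with mean zero, and that these solutions form a tempered family. Uniqueness follows from the last identity. For existence, substitute $z=\Gamma^{1/2}y$. The transformed densities satisfy (R) uniformly, so we may assume that $\Gamma=I$ and write $L=\Delta+\nabla l^\top\nabla$, where $\Delta$ now denotes the Laplacian.

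Suppose that $|g|\le C(1+\|y\|)^m$, and put $V=\|y\|^{m+2}$. By (R), there is $r\ge1$ such that
\[
LV=(m+2)\|y\|^m(m+d+y^\top\nabla l)\le-\|y\|^m\qquad\text{for }\|y\|\ge r.
\]
For $R>3r$, let $c_R$ be the $f$-weighted mean of $g$ over $B_R$. These numbers are bounded and tend to zero. Let $u_R$ solve the Neumann problem
\[
Lu_R=g-c_R\ \text{ in }B_R,\qquad \partial_\nu u_R=0\ \text{ on }\partial B_R,\qquad \int_{B_{2r}}u_R\,dy=0,
\]
and put $b_R=\sup_{B_r}|u_R|$. For large $C'$ independent of $R$, the functions $\pm u_R-C'V$ are strict subsolutions on $B_R\setminus\overline{B_r}$. They have negative outward derivative on $\partial B_R$. Their maxima over the annulus are therefore attained on $\partial B_r$, and
\[
|u_R|\le b_R+C'V\qquad\text{on }B_R.
\]
Consequently,
\[
\int_{B_R}\|\nabla u_R\|^2f=-\int_{B_R}(g-c_R)u_Rf\le C(1+b_R).
\]
The interior supremum estimate \cite[Theorem 8.17]{GT} and the Poincar\'e inequality on $B_{2r}$ now give
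\[
b_R\le C\big(1+\|u_R\|_{L^2(B_{2r})}\big)\le C(1+b_R)^{1/2}.
\]
So $b_R$ is bounded. By the interior Schauder estimates \cite[Chapter 6]{GT}, a subsequence of $u_R$ converges locally to a solution of $Lu=g$ with $|u|\le C(1+V)$. We subtract its mean.

To bound derivatives of a given order at $y$, rescale the ball of radius $(1+\|y\|)^{-j}$ about $y$ to the unit ball. For large $j$, the rescaled coefficients and the required number of their derivatives are bounded uniformly in $y$. The Schauder estimates then give a polynomial bound. All constants are uniform over the family, which proves the claim.

The function $g=(Kz)^\top\nabla l$ is tempered and has mean $-\tr K=0$. By uniqueness in Lemma~\ref{lem:u}(i), $u_K=L_\Gamma^{-1}g$. For a small symmetric matrix $B$,
\[
L_{\Gamma+B}^{-1}-L_\Gamma^{-1}=-L_{\Gamma+B}^{-1}L_BL_\Gamma^{-1}.
\]
The operator $L_B$ is linear in $B$. For $\|B\|\le1$, it maps a tempered family into a tempered family with mean zero. Iterating the identity gives a Taylor expansion of $L_{\Gamma+B}^{-1}g$ to every order $i$. Its terms are $(-L_\Gamma^{-1}L_B)^jL_\Gamma^{-1}g$, $j\le i$, and they are continuous in $\Gamma$ by the same identity. The remainder is $\|B\|^{i+1}$ times a member of a tempered family, locally uniformly in $\Gamma$. Hence $u_K$ is smooth in $(z,\Gamma)$, with the stated bounds. \qed

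\end{document}
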